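# On the Complexity of SHAP Explanations over Symmetric Probability Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are independent, SHAP explanations are as easy to compute as expectations. Van den Broeck, Lykov, Schleich and Suciu proved this, and asked whether SHAP can also be tractable over the symmetric probability spaces of lifted inference. We prove three lower bounds for such spaces, each with the parameters of the distribution held fixed.

First, we consider stochastic block models with edge probabilities in $(0,1)$, whose features are the vertex labels and the edges. Suppose that the classes have distinct connection patterns, and that the log-odds are not of the form $\theta_a+\theta_b$. Then, for a classifier that tests a single label, it is NP-hard to approximate SHAP within additive error $1/2-\varepsilon$. Error $1/2$ is trivial. Second, for two conjunctions with closed-form expectations, SHAP is #P-hard in every block model with edge probabilities in $(0,1)$ that is not fully factorized. Third, we construct a two-variable sentence whose uniform distribution can be conditioned on any evidence in polynomial time, yet SHAP of a one-feature function is #P₁-hard even at the all-ones instance. In contrast, with only a fixed number of unary relations, SHAP still reduces to computing expectations.

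## 1 Introduction

SHAP explanations (Lundberg and Lee 2017) divide the credit for a prediction among the input features. They are defined through conditional expectations, so their cost depends on both the model and the data distribution. Van den Broeck et al. (2021) show that, over fully-factorized distributions, SHAP is polynomial-time equivalent to computing expectations. They also give hardness results for naive Bayes and empirical distributions. They end by asking whether some classes of models have tractable explanations over richer distributions, and name *tractable symmetric probability spaces* as a candidate.

These spaces describe relations among $n$ interchangeable individuals. If a space and a query are given by fixed formulas with two logical variables, then the probability of the query can be computed in time polynomial in $n$ (Van den Broeck, Meert, and Darwiche 2014). With three variables this problem is #P₁-hard (Beame et al. 2015). A fixed symmetric space has constantly many parameters, so a reduction cannot write a hard problem into the distribution, as the reductions for naive Bayes and empirical distributions do.

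Later work has studied other distributions. Marzouk and de la Higuera (2024) obtain tractability for Markov chains, and Marzouk et al. (2025) obtain hardness for hidden Markov models. Arenas et al. (2023) prove hardness of relative approximation for DNF formulas. In all of these settings, the SHAP score of a bounded function can be estimated to small additive error by sampling, in the manner of Štrumbelj and Kononenko (2014). For symmetric spaces, Van den Broeck and Davis (2012) show that conditioning on binary relations is #P-hard. This does not settle the complexity of SHAP, which averages over random evidence that a reduction cannot choose. We know of no earlier answer to the question.

We analyze the following settings.

1. We begin with stochastic block models with edge probabilities in $(0,1)$, where the labels and edges are the features. For every such model outside an explicit measure-zero family, it is NP-hard to improve on the trivial additive approximation of SHAP, even for a function that tests one label. For exact computation on two simple conjunctions, we obtain a dichotomy with no exceptional family: SHAP is tractable if the features are independent, and #P-hard otherwise.

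2. Next, we require the instance being explained to be symmetric as well. We show that one SHAP score over a two-variable space can count the models of a universal sentence over unary and binary relations with *any* number of variables. This yields a fixed space in which every conditional probability is easy and SHAP is #P₁-hard.

3. Finally, we show that binary relations are needed for these results. With a fixed number of unary relations, SHAP reduces to expectations over independent individuals.

## 2 Background and Problem Statement

### 2.1 SHAP Explanations

Consider $N$ features with finite domains, a distribution $\Pr$, a function $F$, and an instance $\mathbf x$. For a set $S$ of features, called a *coalition*, let $\mathbf x_S$ be the event that the features in $S$ agree with $\mathbf x$. We call these features *revealed* and the others *hidden*. Let $v(S)=\mathbf E[F\mid \mathbf x_S]$, with $v(S)=0$ if $\Pr(\mathbf x_S)=0$.

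**Definition 1 (SHAP Score).** The score of a feature $X$ is
$$\mathrm{SHAP}(X)=\sum_{S\not\ni X}\frac{v(S\cup\{X\})-v(S)}{N\binom{N-1}{|S|}}.\tag{1}$$

Write $S\sim t$ when each feature is revealed independently with probability $t$. The Beta integral gives the formula of Owen (1972):
$$\mathrm{SHAP}(X)=\int_0^1\mathbf E_{S\sim t}\big[v(S\cup\{X\})-v(S)\ \big|\ X\notin S\big]\,dt.\tag{2}$$

### 2.2 Symmetric Probability Spaces

Our features are facts about the individuals $[n]=\{1,\dots,n\}$. A distribution is *symmetric* if it is invariant under permutations of $[n]$. Our lower bounds use two standard kinds, neither with latent variables.

**Definition 2 (Block Model).** A block model (Holland, Laskey, and Leinhardt 1983) consists of a positive rational distribution $\pi$ on $k$ classes and a symmetric rational matrix $W\in(0,1)^{k\times k}$. Its features are the labels $Z_i\in[k]$ and the edges $Y_{ij}\in\{0,1\}$ for $i<j$. The labels are drawn independently from $\pi$. Given the labels, the edges are independent, and $Y_{ij}=1$ with probability $W_{Z_iZ_j}$.

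**Definition 3 (Uniform Space).** Let $\Psi$ be a first-order sentence with equality, and let $\mathrm{FOMC}(\Psi,n)$ be the number of its models on $[n]$. The uniform space of $\Psi$ is the uniform distribution on these models. Its features are all the ground atoms.

We write FO² for first-order logic with two variables. Block models are two-variable Markov logic networks. Lifted inference computes the probability of any fixed FO² query in polynomial time, both in a block model and in the uniform space of an FO² sentence.

### 2.3 Computational Problems

In each lower bound, the model $(\pi,W)$ or sentence $\Psi$ is fixed, and so is the formula defining $F$. The input is $n$, in unary, and the instance $\mathbf x$. Hardness refers to polynomial-time Turing reductions.

A sum of exponentially many fractions may be too long to write down. Our lower bounds for exact computation therefore use only polynomially many bits of each score. By binary search, they also apply to deciding whether a score exceeds a threshold.

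Van den Broeck et al. (2021) normalize the instance to $\mathbf e=(1,\dots,1)$. In a symmetric space this is a real restriction, because renaming values feature by feature destroys the symmetry. We treat arbitrary instances in Section 3 and the instance $\mathbf e$ in Section 4.

## 3 SHAP over Block Models

### 3.1 Hardness of Approximation

Let $L_{ab}=\ln\big(W_{ab}/(1-W_{ab})\big)$. We call $W$ *additive* if $L_{ab}=\theta_a+\theta_b$ for some numbers $\theta_1,\dots,\theta_k$. These are the β-models (Chatterjee, Diaconis, and Sly 2011) with finitely many classes. For $k\ge2$ they form a set of measure zero.

Let $F$ be the indicator of $Z_1=c$. Then $\mathrm{SHAP}(Z_1)$ lies between $F(\mathbf x)-1$ and $F(\mathbf x)$, so the estimate $F(\mathbf x)-1/2$ has error at most $1/2$. Our main result says that this error is optimal.

**Theorem 1.** *Fix a block model in which $W$ has distinct rows and is not additive. There is a class $c$ such that, for every constant $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $\mathrm{SHAP}(Z_1)$ for the indicator of $Z_1=c$ within additive error $1/2-\varepsilon$.*

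The threshold $1/2$ also appears in the theorem of Dagum and Luby (1993) on inference in Bayesian networks. There the reduction constructs the network. Here the distribution is prescribed, and its edge probabilities may be arbitrarily close to one another.

**Corollary 2.** *Fix a planted partition model: $k\ge2$, with edge probability $p$ within classes and $q$ between them, where $p,q\in(0,1)$. If $p=q$, the features are independent. If $p\ne q$, the conclusion of Theorem 1 holds.*

Indeed, when $p\ne q$ the rows are distinct and $L_{11}+L_{22}\ne2L_{12}$.

### 3.2 Proof of Theorem 1

We build an instance whose hidden labels encode the solution of a hard problem, for almost every coalition. The obstacle is that every pair of vertices is a feature. A missing edge is evidence too, so the parts of the construction cannot be disconnected from each other. We control their interaction by using blocks of vertices of three different sizes.

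Fix $\varepsilon\in(0,1/14)$. We prove hardness for error $1/2-7\varepsilon$, which suffices. Implicit constants depend only on $\pi$, $W$ and $\varepsilon$.

For a density $y\in[0,1]$, define the matrix $M(y)$ by
$$M(y)_{gh}=y\ln W_{gh}+(1-y)\ln(1-W_{gh}),$$
so that $M(y)=M(0)+yL$. For $\mathbf y\in(0,1)^k$, let
$$\ell_g(\mathbf y)=\sum_h M(y_h)_{gh}.$$
This measures how well class $g$ fits a vertex that has edge density $y_h$ to each class $h$. Similar degree profiles are used for community recovery by Abbe and Sandon (2015).

Two classes are *tied* if, at some *witness* $\mathbf y\in(0,1)^k$, they are exactly the maximizers of $g\mapsto\ell_g(\mathbf y)$. Let $\mathbf 1_g$ denote the $g$-th unit vector. The following two lemmas are proved in Appendices A and B.

**Lemma 3.** *Under the assumptions of Theorem 1, there are tied pairs $\{a,b\}$ and $\{c,d\}$, possibly overlapping or equal, and densities $\beta_1\in\{0,1\}$ and $\beta_2\in(0,1)$ with the following properties. Let*
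$$\delta=\mathbf 1_a-\mathbf 1_b,\qquad \delta'=\mathbf 1_c-\mathbf 1_d,\qquad J_1=\delta^\top M(\beta_1)\delta,\qquad J_2=\delta^\top M(\beta_2)\delta'.$$
*Then $\delta^\top L\delta'>0$, and either $J_1<0$ or $J_1=J_2=0$. The digits of $\beta_2$ and of the two witnesses are computable in polynomial time.*

**Lemma 4.** *Suppose we are given a list of equations $\sigma_i\sigma_j=\pm1$, with $i\ne j$, over variables $\sigma_0,\dots,\sigma_{m-1}\in\{\pm1\}$. We are promised that $\sigma_0\sigma_1$ has the same value in all assignments that satisfy the most equations. Finding this value is NP-hard.*

The class $c$ of the theorem is the one in Lemma 3. Fix a list of equations as in Lemma 4. Let $\chi=1$ if its answer is $+1$, and $\chi=0$ otherwise.

As in the cut-norm reduction of Alon and Naor (2006), we form a matrix $C$ with two opposite rows per equation. The rows are $\pm(\mathbf 1_i+\mathbf 1_j)$ for $\sigma_i\sigma_j=1$, and $\pm(\mathbf 1_i-\mathbf 1_j)$ for $\sigma_i\sigma_j=-1$. Let $R$ be the number of rows. If $\sigma$ satisfies $\mathrm{sat}(\sigma)$ equations, then
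$$\max_{\tau\in\{\pm1\}^R}\tau^\top C\sigma=4\,\mathrm{sat}(\sigma),\tag{3}$$
and some maximizer has $\sum_u\tau_u=0$.

**The template.** Let $\alpha$ be the reciprocal of a large constant integer, and let $\Lambda$ be a large constant integer multiple of $m^2$. Put $s=\alpha/R$ and $s'=s/\Lambda$. Each block $u$ has a size $s_u$ and a label distribution $\nu_u$:

| Blocks | One for each | $s_u$ | $\nu_u$ |
|---|---|---|---|
| anchors | class $u\in[k]$ | $1$ | $\mathbf 1_u$ |
| row blocks | row of $C$ | $s$ | $(\mathbf 1_a+\mathbf 1_b)/2$ |
| variable blocks | variable $\sigma_i$ | $s'$ | $(\mathbf 1_c+\mathbf 1_d)/2$ |

We call the row and variable blocks *small*. Their total size is at most $2\alpha$. A row block has the *pair* $\{a,b\}$ and the vector $\delta_u=\delta$. A variable block has the pair $\{c,d\}$ and $\delta_u=\delta'$. The *output block* $o$ is the block of $\sigma_1$.

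Let $\omega=\min(\beta_2,1-\beta_2)$ and $\lambda=\omega\,\delta^\top L\delta'>0$. We define symmetric densities $A_{uv}\in[0,1]$, including the case $u=v$:

- Between anchors, $A_{uv}=W_{uv}$.
- Between row blocks, $A_{uv}=\beta_1$.
- Between variable blocks, $A_{uv}=0$.
- Between a row block $u$ and a variable block $v$, $A_{uv}=\beta_2+\omega C_{uv}$.

It remains to choose the vector $\mathbf y^u$ of densities from each small block $u$ to the anchors. We require
$$\sum_v s_v\,\delta_u^\top M(A_{uv})\nu_v=\begin{cases}\lambda s/2&\text{if $u$ is the block of $\sigma_0$,}\\0&\text{otherwise.}\end{cases}\tag{4}$$
The small blocks contribute $O(\alpha)$ to this sum, and the right side is $O(\alpha)$. The anchors contribute $\ell_a(\mathbf y^u)-\ell_b(\mathbf y^u)$ or $\ell_c(\mathbf y^u)-\ell_d(\mathbf y^u)$. This affine function vanishes at the witness of the pair. It is not constant, because the rows of $W$ are distinct.

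We can therefore satisfy (4) by moving one coordinate of the witness by $O(\alpha)$. For small $\alpha$, the vector $\mathbf y^u$ stays in $(0,1)^k$. Moreover, the scores $\ell_g(\mathbf y^u)$ of both classes in the pair exceed all other scores by a constant $\kappa>0$ that does not depend on $\alpha$.

For a family $\mu=(\mu_u)$ of distributions on $[k]$, define
$$H(\mu)=\frac12\sum_{u,v}s_us_v\,\mu_u^\top M(A_{uv})\mu_v,\qquad H_t(\eta)=H\big(t\nu+(1-t)\eta\big).$$
Here $t$ will be the fraction of revealed labels, and $\eta_u$ will be the distribution of the hidden labels in block $u$.

**Claim 1.** There is a $\gamma=\Theta(1/(Rm)^2)$ such that, for all $t\in[\varepsilon,1-\varepsilon]$, every $\eta$ with $H_t(\eta)\ge\max H_t-\gamma$ satisfies $|\eta_o(c)-\chi|\le\varepsilon$.

*Proof.* Let $\mu=t\nu+(1-t)\eta$. We modify $\eta$ twice without decreasing $H_t$, and then analyze the result.

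*Step 1: the anchors.* Let $D=\sum_{u\in[k]}(1-\mu_u(u))$, and reset $\eta_u$ to $\mathbf 1_u$ for every anchor $u$. Write $\mathrm{KL}$ for the relative entropy of two Bernoulli distributions. The terms of $H$ between anchors increase by
$$\frac12\sum_{u,v,g,h}\mu_u(g)\mu_v(h)\,\mathrm{KL}(W_{uv}\|W_{gh})\ \ge\ \frac t2\sum_u\sum_{g\ne u}\mu_u(g)\sum_v\mathrm{KL}(W_{uv}\|W_{gv})=\Omega(D).$$
We kept only the terms with $h=v$, used $\mu_v(v)\ge t$, and then used that the rows are distinct. The remaining terms of $H$ change by $O(\alpha D)$. For small $\alpha$, the value of $H$ does not decrease.

*Step 2: the pairs.* The terms between anchors and small blocks now sum to $\sum_u s_u\sum_g\mu_u(g)\ell_g(\mathbf y^u)$. In each small block, move all the mass outside its pair to a class in its pair. Let $D'$ be the total mass moved in $\mu$, weighted by block size.

These terms gain at least $\kappa D'$, while the terms between small blocks change by $O(\alpha D')$. For small $\alpha$, the net gain is at least $\kappa D'/2$. It cannot exceed $\gamma$, so $D'\le2\gamma/\kappa$. Hence $\eta_o(c)$ has changed by at most $2\gamma/(\kappa s'\varepsilon)$. This is at most $\varepsilon/2$ if $\gamma\le\kappa s'\varepsilon^2/4$.

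*Step 3: the equations.* Put $\rho=(1-t)/2$. Row blocks now have $\mu_u=\nu_u+\rho\tau_u\delta$, and variable blocks have $\mu_v=\nu_v+\rho\sigma_v\delta'$, for some $\tau\in[-1,1]^R$ and $\sigma\in[-1,1]^m$. Conversely, every such $(\tau,\sigma)$ comes from some $\eta$. Let
$$U=s\sum_u\tau_u,\qquad V=s'\sum_v\sigma_v,\qquad J_3=\delta'^\top M(0)\delta'.$$
Expand $H$ around $\nu$, using (4) for the linear terms:
$$\frac{H(\mu)-H(\nu)}{\rho^2\lambda ss'}=\underbrace{\tau^\top C\sigma+\frac{\sigma_0}{1-t}}_{Q(\tau,\sigma)}+\frac{J_1U^2+2J_2UV+J_3V^2}{2\lambda ss'}.\tag{5}$$

The last fraction is the unwanted interaction between the small blocks. If $J_1<0$, its numerator is at most $(J_3+J_2^2/|J_1|)V^2$. If $J_1=J_2=0$, or if $U=0$, the numerator equals $J_3V^2$. Also, $V^2/(ss')\le m^2/\Lambda$. For our choice of $\Lambda$, the fraction is therefore always at most $\varepsilon/4$, and it is at least $-\varepsilon/4$ when $U=0$.

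Let $Q^*$ be the maximum of $Q$ over sign vectors. By (3), it is attained at an optimal assignment with $\sigma_0=1$ and at some $\tau$ with $U=0$. Compare our point with this one in (5). If $\gamma\le\lambda ss'\varepsilon^3/8$, then $Q(\tau,\sigma)\ge Q^*-\varepsilon$.

Now round all coordinates of $(\tau,\sigma)$ independently to $\pm1$, preserving their means. This preserves the expectation of $Q$. A sign vector in which $\sigma_1$ differs from the answer either has $\sigma_0=-1$ or is not an optimal assignment. In both cases $Q\le Q^*-2$. Hence the rounded $\sigma_1$ is wrong with probability at most $\varepsilon/2$.

The rounded $\sigma_1$ equals $+1$ with probability $(1+\sigma_1)/2=\eta_o(c)$. Adding the change from Step 2 proves the claim. ∎

**The instance.** We realize the densities with a pseudorandom graph. The idea of proving hardness for dense instances by a pseudorandom blow-up is due to Ailon and Alon (2007).

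Let $w=2/s'$, so that every $ws_u$ is an even integer. Let $P=\Theta(w+\gamma^{-3})$ be a prime, with a sufficiently large implicit constant. Block $u$ consists of $ws_u$ *groups* of vertices, and each group is a copy of $\mathbb Z_P$. With $n_0=wP$, block $u$ has $s_un_0$ vertices, and $n=O(n_0)$.

In the instance $\mathbf x$, the vertices of anchor $u$ have label $u$. In a small block, half of the groups get each label of its pair. Choose integers $\theta_{uv}=\theta_{vu}\in[0,P]$ within distance $1$ of $A_{uv}P$. Two distinct vertices in blocks $u,v$, with residues $r,r'$, are adjacent if $(rr'\bmod P)<\theta_{uv}$. This construction takes polynomial time.

For a vertex $i$, define
$$p_i(t)=\mathbf E_{S\sim t}\big[\Pr(Z_i=c\mid\mathbf x_S)\ \big|\ Z_i\notin S\big].$$

**Claim 2.** For every $t\in[\varepsilon,1-\varepsilon]$, the average of $p_i(t)$ over the output block is within $4\varepsilon$ of $\chi$.

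*Proof.* We start with a standard Fourier estimate. For $\zeta=\exp(2\pi\mathrm i/P)$,
$$\mathbf 1[(rr'\bmod P)<\theta]-\frac\theta P=\sum_{j=1}^{P-1}c_j\zeta^{jrr'},\qquad |c_j|\le\frac1{2\min(j,P-j)}.$$
Each matrix $(\zeta^{jrr'})_{r,r'}$ has operator norm $\sqrt P$. Take subsets $I,I'$ of two groups, possibly the same group, in blocks $u,v$. The number of adjacent pairs in $I\times I'$ is then $A_{uv}|I||I'|+O(P^{3/2}\log P)$.

For a labeling $z\in[k]^n$, let $\mu(z)$ list the label frequencies of the blocks. Summing over all pairs of groups and classes gives, for every $z$,
$$\sum_{i<j}M(x_{ij})_{z_iz_j}=n_0^2\big(H(\mu(z))+O(P^{-1/3})\big).\tag{6}$$

Call a coalition $S$ *regular* if the following two conditions hold.

- For every $z$, the sum in (6), restricted to the revealed pairs, is within $n_0^2P^{-1/3}$ of $t$ times the full sum.
- In every group, the number of revealed labels is within $P^{2/3}$ of $tP$.

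By Hoeffding's inequality and a union bound, $S\sim t$ fails to be regular with probability at most
$$2k^n\exp\big(-\Omega(n_0^2P^{-2/3})\big)+O(w)\exp(-2P^{1/3})\le\varepsilon.$$

Fix a regular $S$, and consider labelings $z$ that agree with the revealed labels. Let $\eta(z)$ list the frequencies among the hidden labels of each block. Then $\mu(z)=t\nu+(1-t)\eta(z)+O(P^{-1/3})$. The probability of $z$ given $\mathbf x_S$ is proportional to
$$\prod_i\pi_{z_i}\cdot\exp\Big(\sum_{Y_{ij}\in S}M(x_{ij})_{z_iz_j}\Big)=\exp\Big(tn_0^2\big(H_t(\eta(z))+O(P^{-1/3})\big)\Big).$$
Here we used that $H$ is $O(1)$-Lipschitz in the maximum norm, because the block sizes sum to $O(1)$.

Every block has $\Omega(P)$ hidden labels, so some $\eta(z)$ is within $O(1/P)$ of a maximizer of $H_t$. The conditional probability that $H_t(\eta(z))<\max H_t-\gamma$ is therefore at most
$$k^n\exp\big(-\varepsilon n_0^2(\gamma-O(P^{-1/3}))\big)\le\varepsilon.$$
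By Claim 1, the mean of $\eta_o(z)(c)$, over both $S$ and $z$, is within $3\varepsilon$ of $\chi$.

Finally, let $B$ be the number of hidden labels among the $2P$ vertices of the output block. When $B=0$, define $\eta_o(z)$ arbitrarily. The average of $p_i(t)$ over this block is the mean of
$$\frac{B}{2P(1-t)}\cdot\eta_o(z)(c).$$
The first factor has mean $1$ and standard deviation at most $(2\varepsilon P)^{-1/2}\le\varepsilon$. The claim follows. ∎

**Putting it together.** Let $F_i$ be the indicator of $Z_i=c$. By (2),
$$F_i(\mathbf x)-\mathrm{SHAP}_{F_i}(Z_i)=\int_0^1p_i(t)\,dt.$$
By Claim 2, the average of this quantity over the output block is within $6\varepsilon$ of $\chi$. By symmetry, we can query each of these scores by renaming vertex $i$ to $1$. Estimates with error $1/2-7\varepsilon$ give an average within $1/2-\varepsilon$ of $\chi$, which determines $\chi$. Theorem 1 now follows from Lemma 4. ∎

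### 3.3 A Dichotomy for Exact Computation

For exact computation we can cover all block models, including the additive ones, by using conjunctions. For $y\in\{0,1\}$, let $\mathrm{ALL}_y$ be the indicator that every label is $1$ and every edge feature is $y$. Let $W^{(1)}=W$, and let $W^{(0)}=1-W$ entrywise. Both functions are FO² queries, with
$$\mathbf E[\mathrm{ALL}_y]=\pi_1^n\big(W^{(y)}_{11}\big)^{\binom n2}.$$

**Theorem 5.** *Fix any block model. If all entries of $W$ are equal, the SHAP scores of $\mathrm{ALL}_0$ and $\mathrm{ALL}_1$ are computable in polynomial time. Otherwise, computing the scores is #P-hard for at least one of the two functions.*

We use the following result of Bulatov and Grohe (2005), in the form given by Govorov, Cai, and Dyer (2020, Theorem 3.2). Fix positive rational weights $\pi$ and a symmetric matrix $A$ with positive rational entries and rank at least two. Then it is #P-hard to compute, for a simple graph with edge set $E$,
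$$\hom_A(E)=\sum_z\prod_i\pi_{z_i}\prod_{ij\in E}A_{z_iz_j}.$$

We also need an elementary fact:
$$W_{ab}^2\le W_{aa}W_{bb}\ \text{ and }\ (1-W_{ab})^2\le(1-W_{aa})(1-W_{bb})\ \implies\ W_{aa}=W_{ab}=W_{bb}.\tag{7}$$
To see this, take square roots and add. The left sides sum to $1$. By the AM–GM inequality, the right sides sum to at most $1$. Equality must therefore hold throughout.

*Proof of Theorem 5.* If $W$ is constant, the distribution is fully factorized. Conjunctions have easy expectations under all such distributions, so the equivalence of Van den Broeck et al. (2021) applies.

Otherwise, (7) shows that $A=W^{(y)}$ has rank at least two for some $y$. We use padding and interpolation, as is common in hardness proofs for Shapley values (Livshits et al. 2020). Given a graph with $m$ edges $E$, add isolated vertices until there are $n$ vertices. Let $\mathbf x$ give every vertex the label $2$, and let $x_{ij}=y$ exactly when $ij\in E$.

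For $F=\mathrm{ALL}_y$, we have $v(S)=0$ unless $S$ consists of edges in $E$. For such $S$, we have $v(S)=\mathbf E[F]/\hom_A(S)$. The numbers
$$u_j=\sum_{S\subseteq E,\ |S|=j}\frac1{\hom_A(S)}$$
do not depend on the padding. With $N=n+\binom n2$, Equation (1) gives
$$-\frac{N(N-1)\cdots(N-m)}{\mathbf E[F]}\,\mathrm{SHAP}(Z_1)=\sum_{j=0}^m j!\,u_j\prod_{i=j+1}^m(N-i).$$
The right side is a polynomial in $N$ of degree at most $m$, which we interpolate from $m+1$ consecutive values of $n$. Its value at $N=m$ is $m!/\hom_A(E)$.

The interpolation coefficients have polynomially many bits, and so does a known denominator of $\hom_A(E)\in(0,1]$. Polynomially many bits of each score therefore suffice. ∎

## 4 SHAP on Symmetric Instances

The reductions above place the hard problem in $\mathbf x$. We now take $\mathbf x=\mathbf e$, so that the only input is $n$. The appropriate complexity class is #P₁, the restriction of #P to unary inputs (Valiant 1979).

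The coalitions in (1) are still arbitrary relational structures. We show that a two-variable space can test any universal property of such a structure.

**Theorem 6.** *Let $\Phi=\Phi_1\wedge\forall x_1\cdots\forall x_r\,\varphi$ be a sentence over unary and binary relations, where $\Phi_1$ is in FO² and $\varphi$ is quantifier-free. There are an FO² sentence $\Psi$, with $\mathbf e$ as a model, and a ground atom $X$ with the following property. For $F=X$, the instance $\mathbf e$, and the uniform space of $\Psi$ on any domain $[n]$,*
$$0\ \le\ 2N\binom{N-1}{m}\,\mathrm{SHAP}(X)-\mathrm{FOMC}(\Phi,n)\ \le\ \frac14.$$
*Here $m$ and $N$ are the numbers of ground atoms of $\Phi$ and $\Psi$.*

For example, one SHAP score can count the triangle-free graphs on $[n]$, and another can count the partial orders.

*Proof.* Assume that $r\ge2$, and let $\Phi$ have $h$ relations. The vocabulary of $\Psi$ consists of:

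- two *code* relations $R^0,R^1$ for each relation $R$ of $\Phi$, of the same arity as $R$;
- a unary *flag* $D$ and unary *markers* $M_1,\dots,M_r$;
- binary *padding* relations $P_1,\dots,P_q$, for a constant $q$ chosen below.

A world *asserts* the value $y$ for an atom $R(\bar c)$ if $R^y(\bar c)$ is false. At the instance $\mathbf e$, revealing a code atom thus forbids one assertion.

Put $\neg\varphi$ in negation normal form. Replace each positive literal $R(\bar x)$ by $\neg R^1(\bar x)$ and each negative literal $\neg R(\bar x)$ by $\neg R^0(\bar x)$, leaving equalities unchanged. For each $R$, add a disjunct saying that both values are asserted for $R(x_1)$ or $R(x_1,x_2)$, according to its arity. The resulting formula $\psi(x_1,\dots,x_r)$ has two properties.

(i) If $\psi$ holds at a tuple, it still holds there when more values are asserted.

(ii) Suppose every atom has at least one asserted value. Then $\psi$ fails at all tuples if and only if every atom has exactly one asserted value and the asserted structure satisfies $\forall\bar x\,\varphi$.

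The sentence $\Psi$ allows three disjoint kinds of worlds.

1. The world $\mathbf e$.
2. *Proposals.* All flag, marker and padding atoms are false. Every atom of $\Phi$ has exactly one asserted value, and the asserted structure satisfies $\Phi_1$.
3. *Objections.* All flag atoms are true. Each marker $M_i$ is false at exactly one element $c_i$, and $\psi(c_1,\dots,c_r)$ holds. The padding is arbitrary.

Two variables suffice to say this. In particular, a literal $\ell(c_i,c_j)$ of $\psi$ is expressed by $\exists x\exists y\,(\neg M_i(x)\wedge\neg M_j(y)\wedge\ell(x,y))$.

Let $X=D(1)$. For $S\not\ni X$, let $\mathrm{prop}(S)$ and $\mathrm{obj}(S)$ count the proposals and objections in which all of $S$ is true. Since $X$ is false exactly in the proposals,
$$v(S\cup\{X\})-v(S)=\frac{\mathrm{prop}(S)}{1+\mathrm{prop}(S)+\mathrm{obj}(S)}.\tag{8}$$

Suppose that (8) is nonzero. Then $S$ contains only code atoms. Set all code atoms outside $S$ to false. This asserts at least one value for every atom of $\Phi$, and there are two cases.

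- If $\psi$ now holds at some tuple, then $\mathrm{obj}(S)\ge2^{qn^2}$. Since $\mathrm{prop}(S)\le2^m$, the quantity (8) is at most $2^{m-qn^2}$.
- Otherwise $\mathrm{obj}(S)=0$, by (i). By (ii), $|S|=m$ and a single structure is asserted, which satisfies $\forall\bar x\,\varphi$. It is the only candidate for a proposal, so it also satisfies $\Phi_1$, and (8) equals $1/2$.

Conversely, each model of $\Phi$ gives exactly one coalition of the second kind. The weights in (1) sum to one, so
$$0\le\mathrm{SHAP}(X)-\frac{\mathrm{FOMC}(\Phi,n)}{2N\binom{N-1}m}\le2^{m-qn^2}.$$

Let $K=2h+r+1+q$. Then $m\le hn^2$ and $N\le Kn^2\le K^{n^2}$. The usual bound on binomial sums gives $\binom{N-1}m\le(3K)^{hn^2}$. Therefore
$$2N\binom{N-1}m2^{m-qn^2}\le\big(2K(6K)^h2^{-q}\big)^{n^2}.$$
This is at most $1/4$ for a sufficiently large constant $q$. ∎

**Corollary 7.** *There is a fixed FO² sentence whose uniform space has both of the following properties.*

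1. *The probability of any partial assignment is computable in polynomial time.*
2. *For $F$ equal to one feature $X$, computing $\mathrm{SHAP}(X)$ at $\mathbf e$ to $O(n^2)$ bits is #P₁-hard.*

The proof is in Appendix C. In this space every individual term of (1) is easy to compute. The lower bound thus has a different source from the hardness of conditioning shown by Van den Broeck and Davis (2012).

## 5 SHAP over Unary Relations

Without binary relations, the interpolation method of Van den Broeck et al. (2021) extends directly. Suppose each individual has $d$ binary features, which together form its *type* $z_i\in\{0,1\}^d$. A symmetric distribution has the form $\Pr(z)=p(h(z))$, where $h(z)$ is the histogram of types. For fixed $d$, the table $p$ has polynomial size.

**Proposition 8.** *Fix $d$. For any function $F$, rational table $p$ and instance $\mathbf x$, the SHAP scores are computable in polynomial time, given an oracle for $\mathbf E[F]$ under arbitrary distributions with independent types.*

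*Proof.* A coalition $S$ gives each individual $i$ a *pattern* in $\{0,1,*\}^d$, obtained by starring the hidden features of $x_i$. Let $o(S)$ be the histogram of patterns. Both $|S|$ and $\Pr(\mathbf x_S)$ depend only on $o=o(S)$. To compute the latter, expand
$$\prod_\beta\Big(\sum_{\tau\text{ matches }\beta}u_\tau\Big)^{o_\beta}$$
and replace each monomial $u^h$ by $p(h)$.

Now consider the polynomial
$$G(u,w)=\sum_zF(z)\prod_{i=1}^n\Big(u_{z_i}\sum_{\beta\text{ matches both }x_i\text{ and }z_i}w_\beta\Big).$$
At positive arguments, $G$ is a known multiple of an expectation over independent types. It has $2^d+3^d$ variables and degree at most $n$ in each. We can therefore interpolate it with polynomially many oracle calls.

The coefficient $g_{h,o}$ of $u^hw^o$ is the sum of $F(z)$ over the pairs $(z,S)$ with $z_S=\mathbf x_S$, $h(z)=h$ and $o(S)=o$. Hence the sum of $v(S)$ over the coalitions with histogram $o$ is $\sum_hp(h)g_{h,o}/\Pr(\mathbf x_S)$, or zero if the denominator vanishes.

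For the individual that owns a feature $X$, first allow only patterns that reveal $X$, and then only patterns that hide it. This gives both parts of (1), grouped by coalition size. ∎

The oracle runs in polynomial time for decision trees and their additive ensembles, because the probability of each path is a product over individuals.

## 6 Perspectives and Conclusions

Symmetry makes expectations tractable in two-variable spaces. For SHAP, this benefit holds with unary relations but can be lost as soon as a binary relation is present. Outside a measure-zero family of block models, no polynomial-time algorithm improves on the trivial error by a constant unless P = NP. Hardness can also persist when the instance is symmetric and all conditional probabilities are easy.

Two cases remain open. For additive block models, Theorem 5 gives hardness of exact computation for conjunctions, but we have not settled approximation or one-feature functions. Our reduction fails there because $\delta^\top L\delta'=0$ for all pairs of classes. Also, the sentence in Corollary 7 is built for the purpose. We do not know the complexity of explaining a one-feature function at $\mathbf e$ in a planted partition model.

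## A Proof of Lemma 3

We first show that the tied pairs form a connected graph on $[k]$.

If $\mathbf y$ is row $g$ of $W$, then for every $g'\ne g$,
$$\ell_g(\mathbf y)-\ell_{g'}(\mathbf y)=\sum_h\mathrm{KL}(W_{gh}\|W_{g'h})>0.$$
Thus each class is the unique maximizer on a nonempty open set. In particular, no $\ell_g$ is a convex combination of two others. For distinct classes $g,g',g''$, the affine functions $f=\ell_g-\ell_{g'}$ and $f'=\ell_g-\ell_{g''}$ are therefore linearly independent.

If $f$ and $f'$ have a common zero on the segment from $\mathbf y$ to $\mathbf y'$, then
$$f(\mathbf y)f'(\mathbf y')-f(\mathbf y')f'(\mathbf y)=0.$$
By linear independence, the left side is a nonzero polynomial in $(\mathbf y,\mathbf y')$. Given two classes, choose rational points $\mathbf y,\mathbf y'$ in their open sets at which none of these finitely many polynomials vanishes.

No three scores are equal anywhere on this segment. Each change of maximizer along it therefore exhibits a tied pair, and these pairs form a path between the two classes. Each witness is found by solving a linear equation whose coefficients are rational combinations of logarithms of rationals. Its digits are thus computable in polynomial time. Below we use only tied pairs obtained in this way.

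*Case 1: some tied pair has $W_{aa}=W_{ab}=W_{bb}$.* Then $J_1=0$ for either choice of $\beta_1$. The set $\{g:W_{ag}=W_{bg}\}$ contains $a$, and it is not all of $[k]$. By connectivity, there is a tied pair $\{c,d\}$ with $c$ inside this set and $d$ outside. Then
$$\delta^\top M(y)\delta'=M(y)_{bd}-M(y)_{ad}.$$
This affine function has strictly opposite signs at $y=0$ and $y=1$. Let $\beta_2\in(0,1)$ be its zero, which is a ratio of logarithms of rationals. Then $J_2=0$, and the slope $\delta^\top L\delta'$ is nonzero.

*Case 2: there is no such pair.* Since $W$ is not additive, some $g,h$ satisfy $L_{gg}+L_{hh}\ne2L_{gh}$. Otherwise we could take $\theta_g=L_{gg}/2$. So the bilinear form $L$ does not vanish on the vectors whose coordinates sum to zero.

By connectivity, the difference vectors of the tied pairs span this subspace. Hence there are two tied pairs with $\delta^\top L\delta'\ne0$. By (7), at least one of $\delta^\top M(0)\delta$ and $\delta^\top M(1)\delta$ is negative. Choose $\beta_1$ accordingly, and let $\beta_2=1/2$.

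In both cases, exchanging $a$ and $b$ if necessary makes $\delta^\top L\delta'$ positive. ∎

## B Proof of Lemma 4

We reduce from deciding whether a graph has an independent set of size $K$. Number its vertices $2,\dots,m-1$, and let $E$ be its edge set. For $\xi_1,\dots,\xi_{m-1}\in\{0,1\}$, let
$$f(\xi)=2(1-\xi_1)\sum_{i\ge2}\xi_i-4\sum_{ij\in E}\xi_i\xi_j+(2K-1)\xi_1.$$
When $\xi_1=0$, the maximum of $f$ is twice the independence number. When $\xi_1=1$, it is $2K-1$. These values have different parities, so all maximizers agree on $\xi_1$. They have $\xi_1=0$ exactly when the required independent set exists.

Substitute $\xi_i=(1+\sigma_0\sigma_i)/2$. Then $4f$ equals a constant plus $\sum_{i<j}c_{ij}\sigma_i\sigma_j$, for polynomially bounded integers $c_{ij}$. List $|c_{ij}|$ copies of the equation $\sigma_i\sigma_j=\operatorname{sign}(c_{ij})$. The number of satisfied equations is an increasing affine function of $f$. Hence the promise holds, and $\sigma_0\sigma_1$ gives the answer. ∎

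## C Proof of Corollary 7

Let $f$ be a #P₁-complete function. One exists by Beame et al. (2015, Theorem 3.1), whose use of computation tableaux we follow.

Take a one-tape nondeterministic machine with $f(j)$ accepting runs on input $1^j$, in which different choices lead to different configurations. By the standard oblivious simulation and padding, we may assume that every run on $1^j$ has exactly $T(j)>j$ configurations, where $T$ is strictly increasing and polynomially bounded. We can compute $T(j)$ by following one run.

The vocabulary has binary relations $<$ and $\mathrm{Succ}$. It also has one binary relation per tableau symbol, with time and tape position as arguments. Let $\Phi_1=\forall x\exists y\,\mathrm{Succ}(x,y)$. The universal part of $\Phi$ states the following.

- The relation $<$ is a linear order.
- If $\mathrm{Succ}(x,y)$, then either $x<y$ with no element in between, or $x$ is the maximum and $y$ is the minimum.
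- Every cell of the tableau has exactly one symbol.
- The first row is an initial configuration on some unary input.
- Each later row follows from the previous one by a legal move. Halting configurations have no moves.
- Every head symbol in the last row carries the accepting state.

Together with $\Phi_1$, the first two conditions make $\mathrm{Succ}$ the cyclic successor relation. The last and first elements are then identified by the quantifier-free formula $\mathrm{Succ}(x,y)\wedge\neg(x<y)$. The other conditions forbid finitely many local windows, so they are universal.

For each linear order on $T(j)$ elements, the valid tableaux are the accepting runs with exactly $T(j)$ configurations. Since $T$ is strictly increasing, these are the accepting runs on $1^j$. Thus
$$\mathrm{FOMC}(\Phi,T(j))=T(j)!\,f(j).$$
Apply Theorem 6 to obtain $\Psi$. The multiplier $2N\binom{N-1}m$ is $2^{O(n^2)}$, so $O(n^2)$ bits of one score at $n=T(j)$ determine $f(j)$. This proves item 2.

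For item 1, we count the models of $\Psi$ that extend a partial assignment, separately for the three kinds of worlds.

- The world $\mathbf e$ is checked directly.
- For proposals, first check the flag, marker and padding atoms. Each atom of $\Phi$ then has a set of permitted values, and the only constraint linking different atoms is that no row of $\mathrm{Succ}$ is empty. For each such row, multiply the numbers of permitted values, and subtract one if the empty row is permitted. Multiply these counts with the numbers of permitted values of the other atoms.
- For objections, first check the flag atoms. Enumerate the $n^r$ positions of the markers and the constantly many assignments to the atoms in $\psi(c_1,\dots,c_r)$. Each consistent choice that satisfies $\psi$ contributes a power of two.

Dividing by the count for the empty assignment gives the probability in polynomial time. ∎
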